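\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{The Slider Theorem for Real and Complex Spin Chains from a Single Commutator}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the Slider Theorem of Movassagh and Edelman. Consider an open chain of $N\ge3$ spins whose real or complex nearest neighbor terms have independent Haar eigenvectors and finite fourth moments. The theorem places the kurtosis of its density of states between the isotropic and the classical kurtoses. For independent, identically distributed, non-scalar terms, the interpolation parameter $p$ does not depend on the local eigenvalues, and $1-p<4/N$. The proof computes the mean square of one commutator and uses the answer twice. For matrices with quaternion entries, where disjoint terms no longer commute, the same argument shows that the inequalities hold but $p$ does not tend to $1$.
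\end{abstract}

\maketitle

\section{One commutator (used twice).}

Movassagh and Edelman \cite{PRL} approximate the density of states of a generic spin chain by a mixture of a \textit{classical} and an \textit{isotropic} density, with weights $p$ and $1-p$ chosen to give the right fourth moment. Their Slider Theorem says that $0\le p\le1$ and that $p\to1$ for long chains.

An example shows how we will prove it. Take five qubits and four real bond terms, each with eigenvalues $1,1,-1,-1$ and Haar eigenvectors. The fourth moments turn out as follows.
\begin{itemize}
\item \textit{Classical:} $40$, as for a sum of four random signs.
\item \textit{Isotropic:} $40-4\cdot\frac{1024}{527}$. Each of the four pairs made of an odd and an even bond costs about $1.94$.
\item \textit{Quantum:} $40-3\cdot\frac{40}{27}$. Only the three pairs that share a site contribute, and each costs about $1.48$.
\end{itemize}
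The chain pays for fewer pairs, and pays less for each.

The general proof has three steps: 1) the amount by which a fourth moment falls below the classical one is the mean square of a commutator, 2) for two terms this mean square depends on their eigenvalues only through two variances, so the terms may be taken Gaussian, and 3) the two costs are compared by the inequality of arithmetic and geometric means.

\textit{Pair counts: none, linear and quadratic.---}The classical sum has no non-commuting pairs, the chain has $N-2$, and the isotropic sum has about $N^2/4$. This is the reason that $1-p$ is of order $1/N$.

\section{Earlier work and problem formulation.}\label{sec:setup}

The theorem is announced in \cite{PRL} and proved in \cite[Sec.~IV]{IE} and \cite{thesis}. That proof evaluates the isotropic sum from fourth moments of Haar entries. It treats the chain by a separate and longer calculation, which leads to Frobenius norms built from local eigenvectors and then to moments of Wishart matrices. A later short argument \cite{loc} assumes that the matrix of relative eigenvectors is permutation invariant, which fails for the chain \cite[Sec.~IV D]{IE}. General mixed moments of such Hamiltonians have been studied for large site dimension \cite{ML,CC,Pollock}, whereas the Slider Theorem concerns every site dimension.

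We keep three ideas of Movassagh and Edelman, and prove each where it is used. Traces of the form $X^jY^k$ do not distinguish the three sums. Only bonds sharing a site matter. A symmetric quadratic form that vanishes at the identity is a multiple of the variance. They apply the last fact to the full $d^N\times d^N$ matrices \cite{IE,loc}; we apply it to one bond at a time. Universality then comes before any calculation, no Haar or Wishart moment has to be evaluated, and one count of indices serves both the isotropic and the quantum sum. The relation between a squared commutator and an alternating trace is standard, for example in work on quantum chaos \cite{MSS}. Commutator norms were used in \cite{KLW} to prove Gaussian limits for the density of states of spin chains.

Let $N\ge3$, $d\ge2$ and $D=d^N$. The Hamiltonian is
\begin{equation}
H=\sum_{l=1}^{N-1}h_l,\qquad h_l=\I_{d^{l-1}}\otimes Q_l\Lambda_lQ_l^{-1}\otimes\I_{d^{N-l-1}}.\label{eq:H}
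\end{equation}
The $\Lambda_l$ are real diagonal $d^2\times d^2$ matrices whose entries have finite fourth moments. The $Q_l$ are Haar orthogonal ($\beta=1$) or Haar unitary ($\beta=2$), independent of each other and of the $\Lambda$'s. Other $\beta$ are treated in Sec.~\ref{sec:beta}.

Split $H=H_{\rm odd}+H_{\rm even}$ by the parity of $l$. Let the diagonal matrices $A$ and $B$ list the eigenvalues of $H_{\rm odd}$ and $H_{\rm even}$ in independent, uniformly random orders, and let $Q$ be an independent Haar matrix of size $D$. The three sums are $X+Y$, with
\begin{equation}
(X,Y)=\begin{cases}
(A,\,B)&\text{classical }(c),\\
(A,\,Q^{-1}BQ)&\text{isotropic }(iso),\\
(H_{\rm odd},\,H_{\rm even})&\text{quantum }(q).
\end{cases}\label{eq:three}
\end{equation}

For an $n\times n$ matrix $M$ put
\[
\tau(M)=\tfrac1n\operatorname{Re}\Tr M,\qquad\|M\|^2=\tau(M^*M),\qquad v(M)=\tau(M^2)-\tau(M)^2 .
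\]
None of these changes when $M$ is tensored with an identity. The moments of a sum are $m_k=\E\,\tau((X+Y)^k)$. Its kurtosis $\gamma_2$ is the fourth cumulant divided by $\sigma^4$, where $\sigma^2=m_2-m_1^2$ is assumed nonzero.

Write $v_l=v(\Lambda_l)\ge0$. The inequalities need no further assumption. For the limit and for universality we assume that
\begin{equation}
\E(v_iv_j)\text{ has the same positive value for all odd }i\text{ and even }j.\tag{U}
\end{equation}
This holds for the independent, identically distributed local terms of \cite{IE}, unless they are almost surely scalar. In that case the three sums have the same density and $p$ is not determined.

\section{The slider from commutators.}\label{sec:proof}

We condition on the $\Lambda_l$, and average over them only in Eqs.~\ref{eq:q} and \ref{eq:iso}. Thus $X$ and $Y$ are independent in each line of Eq.~\ref{eq:three}.

\medskip\noindent\textbf{(The Commutator Lemma)} The three sums have the same first three moments, and for each of them
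\begin{equation}
m_4^c-m_4=\E\,\|[X,Y]\|^2.\label{eq:comm}
\end{equation}

\noindent\textit{Proof.} Each $\E X^j$ is a real multiple of the identity. For $X=A$ this follows from the random order. The law of $X=H_{\rm odd}$ is invariant under conjugation by a real orthogonal matrix on any one site. Such matrices generate the algebra of all real $D\times D$ matrices, and the Hermitian matrix $\E X^j$ commutes with them, so it is a real scalar.

By independence, $\E\,\tau(X^jY^k)=\E\,\tau(A^j)\,\E\,\tau(B^k)$ in all three cases. Up to cyclic order, every word of length at most four has the form $X^jY^k$, except for $XYXY$. This settles the first three moments. Since
\begin{equation}
\|[X,Y]\|^2=2\tau(X^2Y^2)-2\tau(XYXY),\label{eq:square}
\end{equation}
we have
\[
\tau((X+Y)^4)=\sum_{j=0}^4\binom4j\tau(X^jY^{4-j})-\|[X,Y]\|^2 .
\]
The sum on the right has the same mean in all three cases, and $[A,B]=0$. \hfill$\square$

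\medskip
Next consider two terms that share a tensor factor of dimension $s$, each having a further factor of dimension $a$ to itself. Put $\alpha=2/\beta$ and $t=\alpha-1$, so that $t=1$ in the real case and $t=0$ in the complex case.

\medskip\noindent\textbf{(The Overlap Lemma)} Let $M,M'$ be Hermitian of size $n=as\ge2$, with fixed eigenvalues and independent Haar eigenvectors. Then
\begin{equation}
\E\,\|[M\otimes\I_a,\ \I_a\otimes M']\|^2=2\,c(a,s)\,v(M)\,v(M'),\qquad
c(a,s)=\frac{(s-1)\,[\,a^2(s+1)+t(2a-1)\,]}{(n-1)^2(1+\alpha/n)^2}.\label{eq:overlap}
\end{equation}

\noindent\textit{Proof.} The left side is a quadratic form in the eigenvalues of $M$. Haar measure absorbs permutations, so the form is symmetric, hence a combination of $\tau(M^2)$ and $\tau(M)^2$. It vanishes at $M=\I$, so it is a multiple of $v(M)$. The same holds for $M'$. This proves the identity with some constant $c(a,s)$.

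To find the constant, we may average the identity over any conjugation invariant ensemble with $0<\E v<\infty$. Take independent copies $G,G'$ of $(Z+Z^*)/\sqrt2$, where $Z$ has independent standard real or complex Gaussian entries with $\E|Z_{\mu\nu}|^2=1$. Then $\E\,G_{\mu\nu}G_{\kappa\lambda}=\delta_{\mu\lambda}\delta_{\nu\kappa}+t\,\delta_{\mu\kappa}\delta_{\nu\lambda}$, so
\begin{equation}
\E\,G^2=(n+t)\I,\qquad\E\,v(G)=n+t-\alpha/n=(n-1)(1+\alpha/n).\label{eq:gauss}
\end{equation}
For $S=G\otimes\I_a$ and $T=\I_a\otimes G'$,
\begin{equation}
\Tr(STST)=\sum G_{ix,i'y}\,G'_{yj,zj'}\,G_{i'z,iw}\,G'_{wj',xj},\label{eq:trace}
\end{equation}
where $i,i',j,j'$ take $a$ values and $x,y,z,w$ take $s$ values. The mean of this sum is
\begin{equation}
\sum(\delta_{xw}\delta_{yz}+t\,\delta_{ii'}\delta_{xz}\delta_{yw})
(\delta_{xy}\delta_{zw}+t\,\delta_{jj'}\delta_{xz}\delta_{yw})
=a^4s+2t\,a^3s+t^2a^2s^2.\label{eq:count}
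\end{equation}
Divide by the size $a^2s$, and use Eq.~\ref{eq:square} and $t^2=t$:
\[
\tfrac12\E\,\|[S,T]\|^2=(as+t)^2-(a^2+2ta+t^2s)=(s-1)\,[\,a^2(s+1)+t(2a-1)\,].
\]
Dividing by $(\E\,v(G))^2$ gives $c(a,s)$. \hfill$\square$

\medskip\noindent\textbf{(The Slider Theorem)} For the real or complex chain of Sec.~\ref{sec:setup},
\[
\gamma_2^{iso}\le\gamma_2^q\le\gamma_2^c ,
\]
so $\gamma_2^q=p\gamma_2^c+(1-p)\gamma_2^{iso}$ for some $p\in[0,1]$. Under (U), $p$ is unique and $1-p<4/N$. In particular, $p\to1$ as $N\to\infty$.

\medskip\noindent\textit{Proof.} In the chain, disjoint terms commute, so
\[
[H_{\rm odd},H_{\rm even}]=\sum_{l=1}^{N-2}\pm[h_l,h_{l+1}].
\]
The inner product of two different summands has mean zero: some $h_l$ occurs in it exactly once, and averaging over $Q_l$ turns that term into a scalar, whose commutator vanishes. The two lemmas, with $a=s=d$, now give
\begin{equation}
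m_4^c-m_4^q=2\,c(d,d)\sum_{l=1}^{N-2}\E(v_lv_{l+1}).\label{eq:q}
\end{equation}

In the isotropic sum, conjugate $X$ and $Y$ by one more independent Haar matrix. This preserves $\|[X,Y]\|$ and gives both matrices independent Haar eigenvectors, which is the case $a=1$, $s=D$. For disjoint bonds $\tau(h_ih_j)=\tau(h_i)\tau(h_j)$, so $v(A)=\sum_{i\text{ odd}}v_i$ and $v(B)=\sum_{j\text{ even}}v_j$. Hence
\begin{equation}
m_4^c-m_4^{iso}=2\,c(1,D)\sum_{i\text{ odd},\ j\text{ even}}\E(v_iv_j).\label{eq:iso}
\end{equation}

All terms are nonnegative, and each pair of bonds in Eq.~\ref{eq:q} also occurs in Eq.~\ref{eq:iso}. It remains to compare the two constants. By Eq.~\ref{eq:overlap}, their ratio is
\begin{equation}
r=\frac{c(d,d)}{c(1,D)}=\Bigl(1-\frac1D\Bigr)\,\frac{1+\alpha/D}{(1+\alpha/d^2)^2}\cdot
\frac{(d^3+d^2-2d+1)+\alpha(2d-1)}{d^3+d^2-d-1}.\label{eq:r}
\end{equation}
Since $d\ge2$, the last denominator is at least $d^3+d^2-2d+1$ and at least $d^3$. Also $D\ge d^3$. Therefore
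\begin{equation}
0<r<\frac{\bigl(1+\alpha/d^3\bigr)\bigl(1+(2d-1)\alpha/d^3\bigr)}{(1+\alpha/d^2)^2}\le1,\label{eq:amgm}
\end{equation}
because the two factors in the numerator have arithmetic mean $1+\alpha/d^2$.

Thus $m_4^{iso}\le m_4^q\le m_4^c$. The lower moments agree, so differences of kurtoses are differences of fourth moments divided by $\sigma^4$. This proves the inequalities. Under (U), divide Eq.~\ref{eq:q} by Eq.~\ref{eq:iso}:
\begin{equation}
1-p=r\,\frac{N-2}{\lfloor(N-1)^2/4\rfloor}<\frac4N,\label{eq:p}
\end{equation}
since $\lfloor(N-1)^2/4\rfloor\ge N(N-2)/4$. \hfill$\square$

\medskip\noindent\textbf{(Universality Corollary)} Under (U), $p$ is given by Eqs.~\ref{eq:r} and \ref{eq:p}, and so depends only on $N$, $d$ and $\beta$.

\section{Numerical values.}

For $\beta=1$, Eq.~\ref{eq:p} gives $p\approx0.046$ at $(N,d)=(3,5)$ and $p\approx0.43$ at $(N,d)=(5,2)$. These are the values quoted for the examples in \cite{PRL} and \cite{loc}, respectively.

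For qubits the constant can be checked independently. The nine real traceless Pauli products on two qubits are an orthonormal basis of the traceless symmetric matrices. On the shared site they carry $\I,\sigma_x,\sigma_z,\sigma_y$ with multiplicities $2,3,3,1$. Hence $30$ of the $81$ pairs on adjacent bonds anticommute, each with squared commutator norm $4$. The average is $40/27=2c(2,2)$, the cost in the opening example.

\section{Beyond real and complex terms.}\label{sec:beta}

\textit{General $\beta$.---}In \cite{PRL,IE} a general $\beta$ is treated formally, as a parameter in the closed expression for $p$. Equations~\ref{eq:r} and \ref{eq:p} are a rearrangement of that expression. Our proof of Eq.~\ref{eq:amgm} used only $\alpha>0$. So this formal $p$ satisfies $0<p<1$ and $1-p<4/N$ for every $\beta>0$, including $\beta=4$.

\textit{Quaternion entries.---}One can instead read Eqs.~\ref{eq:H} and \ref{eq:three} literally, with Haar quaternion unitary matrices. Terms on disjoint bonds then fail to commute, because their entries do. This leaves the setting of \cite{PRL}, where the odd terms commute with one another. The inequalities survive, but the limit changes.

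\medskip\noindent\textbf{(The Quaternion Proposition)} With quaternion entries, $\gamma_2^{iso}\le\gamma_2^q\le\gamma_2^c$. Under (U), $p$ depends only on $N$ and $d$, and $1-p\to3d^4/(2d^2+1)^2$ as $N\to\infty$.

\medskip\noindent\textit{Proof.} The real trace $\tau$ is still cyclic. The Commutator Lemma, the first paragraph of the proof of the Overlap Lemma, and Eq.~\ref{eq:gauss} hold as written, with $\alpha=\frac12$ and $t=-\frac12$.

In Eq.~\ref{eq:trace}, each Gaussian entry is again paired with its conjugate or with itself, giving the four index counts $a^4s$, $a^3s$, $a^3s$, $a^2s^2$ of Eq.~\ref{eq:count}. Only their weights change. Let $\zeta,\eta$ be independent standard quaternion Gaussians. Expanding in the four units gives $\E\,\zeta u\bar\zeta=\operatorname{Re}u$ and $\E\,\zeta u\zeta=-\bar u/2$ for fixed $u$. The weights are therefore
\[
\E\,\zeta\eta\bar\zeta\bar\eta=\E\,\zeta\eta\zeta\bar\eta=\E\,\zeta\eta\bar\zeta\eta=\tfrac14,\qquad\E\,\zeta\eta\zeta\eta=-\tfrac12 .
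\]
The numerator of $c(a,s)$ becomes $(as-\frac12)^2-\frac14a^2-\frac12a+\frac12s$. With $n=d^2\ge4$, this gives
\[
c(d,d)=\frac{4n^3-n^2}{4n^3-3n-1}<1,\qquad
c(n,1)=\frac{3n^2}{(2n+1)^2}<1,\qquad
c(1,D)=\frac{2D^2}{2D^2-D-1}>1 .
\]

Hermitian matrices have real diagonals, so $\tau(h_ih_j)=\tau(h_i)\tau(h_j)$ still holds for disjoint bonds, and Eq.~\ref{eq:iso} follows. The commutators $[h_i,h_j]$, with $i$ odd and $j$ even, are orthogonal in the mean for the same reason as before. Thus Eq.~\ref{eq:q} becomes a sum over all these pairs, with constant $c(d,d)$ for adjacent bonds and $c(n,1)$ for disjoint ones. The inequalities follow term by term. Under (U), $1-p$ is the average of these constants divided by $c(1,D)$. As $N\to\infty$, the proportion of adjacent pairs tends to $0$ and $c(1,D)\to1$, so $1-p\to c(n,1)$. \hfill$\square$

\section{Outlook.}

The chain entered the proof mainly through the list of bonds that share a site, so the same two lemmas should be useful on other lattices. The argument concerns four moments only. It does not explain the close agreement of the full densities observed in \cite{PRL}.

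\end{document}
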